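# The Complexity of Nonconvex Sampling from a Cold Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Vempala and Wibisono recently showed that a nonconvex body can be sampled with polynomially many membership queries if it satisfies a Poincaré inequality and a volume growth condition. Their algorithm needs a warm start, and they ask how to generate one. First, we show that under their assumptions this takes $2^{\Omega(n)}$ queries in dimension $n$, even if the body contains a known unit cube and fills 99% of its convex hull. The same construction shows that their linear dependence on the warmness is optimal. Second, we show that a local cone condition, in place of volume growth, removes the need for a warm start: a random walk with a random step size then mixes in time polylogarithmic in the warmness. The condition covers Lipschitz domains, star-shaped bodies, neighborhoods of arbitrary compact sets, and finite unions of these. The analysis adapts an argument of Chen and Li for self-play theorem proving, in which the contraction due to isoperimetry outweighs the loss due to a pass-rate filter.

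## 1 Introduction

Many sets in machine learning are accessible only through a test. Examples are the parameters consistent with a dataset, the collision-free configurations of a robot, and the outputs accepted by a verifier. Sampling from such a set is the problem of sampling a body $X\subset\mathbb R^n$ from a membership oracle. For convex bodies, polynomial-time algorithms need only a ball inside $X$ to start from [DFK91]. Such a start is called *cold*, since the ball may carry an exponentially small fraction of the volume.

Vempala and Wibisono [VW26] replace convexity by a Poincaré inequality and a volume growth condition. The cost of their algorithm is proportional to the warmness $M$, the largest ratio between the starting and target densities. For a cold start, $M$ is exponential in $n$. They write that "how to generate a warm start for a nonconvex body remains an open question" [VW26, Section 1.2], because the known methods rely on convexity.

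We answer this question. Under their assumptions, no efficient method exists (Theorem 4.2). Under a local cone condition, a simple random walk samples from a cold start in polynomial time (Theorem 5.3).

The two results cover all four constructions in [VW26]. Given a Poincaré inequality, cold starts are tractable for convex bodies, star-shaped bodies, and their unions. They are intractable for convex bodies with an arbitrary set removed.

### 1.1 Technical Overview

**A Lower Bound for the Baseline Assumptions.** Volume growth says that thin parts of $X$ have little mass. A cold start has little mass too, so all of its connections to the rest of the body can be thin. We join a cube to a large hidden box by a bundle of thin, randomly bent fibers. The total cross-section of the bundle is constant, which preserves isoperimetry. However, the fibers are too sparse to hit and bend too often to follow.

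**Theorem 1.1** (Theorem 4.2, Informal). *Under the assumptions of [VW26], sampling from an $M$-warm start requires $\Omega(M/n)$ queries, for $M$ as large as $2^n$.*

**A Pass-Rate Argument.** The positive result starts from the analysis of self-play by Chen and Li [CL26]. Their conjecturer takes a random-walk step on a graph of theorems, and a filter discards theorems with a low pass rate. Isoperimetry contracts an $\ell^2$ norm of the current distribution, and the filter inflates it by less. The distribution therefore spreads exponentially fast from a cold start. What matters is that the filter's loss is small under the *current* distribution, which they ensure by retraining the prover.

In our setting, the pass rate of a point is the probability that a Gaussian perturbation of it lies in $X$. The analysis in [VW26] bounds the probability of a low pass rate at stationarity and pays a factor $M$ to transfer the bound. Following Chen and Li, we instead bound the loss for the current distribution and make it smaller than the contraction.

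**An Improved Sampling Algorithm.** Small steps take the place of retraining. Suppose each point of $X$ is the apex of a cone inside $X$, and nearby points can share a limited supply of cone axes. Steps of growing size can then move mass along the cones, away from the boundary. We show that the loss is at most half of the contraction, plus a term controlled by the progress these steps make (Lemma B.3).

**Theorem 1.2** (Theorem 5.3, Informal). *Under a Poincaré inequality and the cone condition, a Gaussian random walk with a log-uniform step size reaches $\chi^2$-divergence $\varepsilon$ in a number of queries polynomial in $n$, the geometric parameters, and $\log(M/\varepsilon)$.*

To summarize:

1. We prove that warm starts cannot be generated efficiently under the assumptions of [VW26], and that the dependence on $M$ in their bound is optimal.
2. We give a polynomial-time cold-start sampler under a cone condition that is closed under unions and allows holes.

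## 2 Related Work

**Cold Starts for Convex Bodies.** Annealing produces a warm start through a sequence of intermediate distributions; see [KV26] for a recent bound. Convexity is what guarantees isoperimetry for each of them. Hit-and-run [LV06] and walks on Whitney decompositions [NRS23] mix from a cold start without annealing, because they take short steps near the boundary. Our use of many step sizes has the same purpose. For convex bodies, our bound does not improve on these works.

**Nonconvex Sampling.** [CDV10] sample star-shaped bodies in time polynomial in the inverse volume fraction of the convex core. [ABGM17] analyze hit-and-run on smooth, measure-preserving images of convex bodies under a curvature condition. The closest work is [VW26], which extends the In-and-Out algorithm of [KVZ24] to nonconvex bodies. In-and-Out implements the proximal sampler, whose contraction under a Poincaré inequality is due to [CCSW22].

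**Self-Play.** [CL26] study self-play theorem proving on graphs and do not consider sampling from bodies. We borrow their comparison between isoperimetric contraction and a pass-rate filter. We do not invoke their theorems.

**Proof Techniques.** Our upper bound also uses path comparison of Dirichlet forms [DS93], chains of balls from the theory of Sobolev inequalities [HK00], and weak Poincaré inequalities [RW01, ALPW22]. Our lower bound reveals one random stage per query, as in lower bounds for optimization [CDHS20].

## 3 Preliminaries

**Notation.** Throughout, $n\ge2$. A body $X\subset\mathbb R^n$ is a compact set with nonempty interior. Its volume is $|X|$, and $\pi$ is the uniform distribution on it. We write $B(x,r)$ for the closed Euclidean ball, $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I_n)$, and $\|f\|$ for the $L^2(\pi)$ norm. A distribution $\nu$ is $M$-warm if $d\nu/d\pi\le M$, and $\chi^2(\nu\,\|\,\pi)=\|d\nu/d\pi-1\|^2$. A membership query asks whether a given point lies in $X$. Algorithms may be adaptive and randomized.

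**Isoperimetry.** The body $X$ has Poincaré constant $C_{\rm PI}$ if $\operatorname{Var}_\pi f\le C_{\rm PI}\,\mathbb E_\pi|\nabla f|^2$ for all smooth $f:\mathbb R^n\to\mathbb R$. We use the following known consequence.

**Lemma 3.1** ([CCSW22]; see also [KVZ24, VW26]). *Suppose $X$ has Poincaré constant $C_{\rm PI}$. Let $x\sim\pi$ and $y\sim\mathcal N(x,\sigma^2I_n)$. For every bounded measurable $f$,*
$$\mathbb E\operatorname{Var}\big(f(x)\mid y\big)\ \ge\ \frac{\sigma^2}{C_{\rm PI}+\sigma^2}\operatorname{Var}_\pi f .$$

This is the contraction of $\chi^2$ under Gaussian smoothing. To recall the argument, let $F_t=\mathbb E[f(x)\mid y]$ at noise variance $t$. The law of $y$ has Poincaré constant $C_{\rm PI}+t$, so $\frac{d}{dt}\operatorname{Var}F_t=-\mathbb E|\nabla F_t|^2\le-\operatorname{Var}F_t/(C_{\rm PI}+t)$. Integration and the law of total variance give the lemma.

## 4 Baseline Assumptions and a Lower Bound

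### 4.1 Baseline Assumptions

**Assumption 1** (Isoperimetry). $X$ has Poincaré constant $C_{\rm PI}$.

**Assumption 2** (Volume Growth). For all $t>0$, $|X+B(0,t)|\le\alpha(1+\beta t)^n|X|$.

At constant accuracy, the guarantee of [VW26] is as follows.

**Theorem 4.1** (Theorem 1 of [VW26]). *Suppose Assumptions 1 and 2 hold with $C_{\rm PI}\ge1$ and $\beta\ge1/n$. From an $M$-warm start, In-and-Out samples $\pi$ to any fixed total variation error with $\widetilde O(C_{\rm PI}\,\alpha\beta^2n^3M)$ expected queries.*

### 4.2 Query Lower Bound

**Theorem 4.2** (Warm Starts Cannot Be Generated). *Let $100\le N\le2^{n-1}$. There is a family of bodies $X\subset\mathbb R^n$, each a finite union of parallelepipeds, with the following properties.*

1. *$X$ has diameter $O(n)$ and contains $[0,1]^n$. The uniform distribution on this cube is $M$-warm with $M=\Theta(nN)$.*
2. *$X$ fills at least 99% of its convex hull.*
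3. *Assumptions 1 and 2 hold with $C_{\rm PI}=O(n^2)$, $\alpha=1.02$ and $\beta=2$.*

*Suppose an algorithm makes at most $N/40$ expected queries on every body in the family. Then on some body its output distribution is not $N$-warm and has total variation distance more than $1/2$ from $\pi$.*

Thus the query complexity on this class lies between $\Omega(M/n)$ and $\widetilde O(n^5M)$. Taking $N=2^{n-1}$ shows that generating a warm start requires exponentially many queries, regardless of computation time. The proof is in Appendix A.

## 5 Cone Condition and an Improved Sampling Algorithm

### 5.1 Cone Condition

Theorem 4.2 exploits the fact that Assumption 2 averages over the whole body. We replace it by a condition that holds at every location.

**Definition 5.1** (Cone Condition). Let $k,L\ge1$ and $r>0$. The set of *axes* at $x\in X$ is
$$A(x):=\{v\in B(0,L):\ B(x+sv,s)\subset X\text{ for all }0<s\le r\}.$$
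The body $X$ satisfies the $(k,L,r)$-cone condition if there are probability measures $\mu_z$ on $B(0,L)$, measurable in $z\in\mathbb R^n$, such that
$$\mu_z(A(x))\ge1/k\qquad\text{for all }x\in X\text{ and }z\in B(x,r).$$

When each $\mu_z$ is a point mass, this is the classical uniform cone property of Lipschitz domains [Che75]. Larger $k$ allows pieces of the body to touch or overlap arbitrarily.

Call a set *star-shaped about a ball* if it contains every segment joining one of its points to a point of that ball. A convex body is star-shaped about any ball it contains. The next lemma is proved in Appendix C.

**Lemma 5.2** (Examples). *Suppose all sets below lie in a ball of radius $R$.*

1. *A body that is star-shaped about a ball of radius $\rho$ satisfies the $(1,\,5R/\rho,\,\rho/2)$-cone condition.*
2. *For any nonempty compact $S$, the body $S+B(0,\rho)$ satisfies the $(3,\,16\sqrt n,\,\rho/(128n))$-cone condition.*
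3. *If finitely many bodies satisfy $(k_i,L,r)$-cone conditions, their union satisfies the $(\sum_ik_i,L,r)$-cone condition.*
4. *Let $Y$ satisfy the $(k,L,r)$-cone condition. Remove finitely many open holes, each star-shaped about a ball of radius $\rho$, and at distance at least $\rho$ from one another and from $\mathbb R^n\setminus Y$. The result satisfies the $(k,L',r')$-cone condition with $L'=\max(L,5R/\rho)$ and $r'=\min\big(r,\rho/(4L'+8)\big)$.*

### 5.2 Improved Sampling Algorithm

The algorithm does not know the axes, the measures $\mu_z$, or any decomposition of $X$.

> **Algorithm 1: Random-Scale Walk**
>
> **Require:** membership oracle for $X$, start $x\sim\nu_0$, parameters $r,H,T$.
>
> Repeat $T$ times:
> 1. With probability $1/2$, skip this iteration.
> 2. Draw $U\sim\mathrm{Unif}[0,H]$ and $g\sim\mathcal N(0,I_n)$.
> 3. If $x+re^{-U}g\in X$, set $x\leftarrow x+re^{-U}g$.
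>
> **Return** $x$.

### 5.3 Mixing Guarantee for Algorithm 1

**Theorem 5.3** (Cold-Start Sampling). *There is a universal constant $c$ such that the following holds. Let $X$ lie in a ball of radius $R$ and satisfy Assumption 1 and the $(k,L,r)$-cone condition. Put $\kappa:=1+C_{\rm PI}/r^2$. Let $\nu_0$ be $M$-warm and let $\varepsilon\in(0,1/2)$. If*
$$H\ge c\Big(n\log\frac{2R}{r}+\log\frac{kL\kappa M}{\varepsilon}\Big),\qquad T\ge c\,kL^4\kappa^2n^6H^7,$$
*then Algorithm 1 makes at most $T$ queries, and its output distribution satisfies $\chi^2(\nu_T\,\|\,\pi)\le\varepsilon$.*

The uniform distribution on any ball of radius $r_0$ inside $X$ has $\log M\le n\log(R/r_0)$. From this cold start, the cost is therefore
$$\mathrm{poly}\big(n,\ k,\ L,\ C_{\rm PI}/r^2,\ \log(R/r),\ \log(R/r_0),\ \log(1/\varepsilon)\big).$$
By Lemma 5.2, this applies to a union of polynomially many convex or star-shaped bodies with polynomial $R/\rho$ and $C_{\rm PI}/\rho^2$, given only a membership oracle for the union. The cores of the star-shaped pieces may have exponentially small volume fraction.

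The proof splits the left side of Lemma 3.1 according to whether the pass rate of $y$ exceeds a threshold $\tau$. The high-pass-rate part is at most $O(nH/\tau)$ times the Dirichlet form of the walk. The low-pass-rate part is $O(k\tau)\|f\|^2$, up to a multiple of that form and a negligible remainder. We choose $\tau$ so that this loss is half of the contraction. The details are in Appendix B.

## 6 Conclusion and Limitations

Isoperimetry and volume growth do not suffice for sampling from a cold start, even for nearly convex bodies. Isoperimetry and the cone condition do.

The exponents in Theorem 5.3 are large, and we have not optimized them. With the other parameters fixed, the cold-start bound is $\widetilde O(n^{13})$. We show that the cone condition is sufficient, not that it is necessary. In particular, we do not know whether the dependence on $k$ can be removed when Assumption 2 also holds.

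## A Proof of Theorem 4.2

### A.1 Construction

Write points of $\mathbb R^n$ as $(t,x)\in\mathbb R\times\mathbb R^m$, where $m=n-1$. Set
$$\lambda=N^{1/m}\in(1,2],\qquad D=4000n,\qquad t_*=3+D,\qquad t_{\rm end}=t_*+200D,$$
$$S=\lceil N\rceil,\qquad a=\frac1{2SD},\qquad b=\lambda a .$$
A body in the family is specified by $U_1,\dots,U_S\in[0,b]^m$ and $\theta\in\{0,3/D\}^m$.

Let $t_i=2+i/S$. Define a continuous shift $w:[0,t_{\rm end}]\to\mathbb R^m$ as follows.

- On $[0,2]$, $w=0$.
- On $[t_{i-1},t_i]$, for $1\le i\le S$, $w$ is affine and increases by $U_i$.
- For $t\ge3$, $w(t)=w(3)+(t-3)\theta$.

Since $Sb\le1/D$, we have $w(t)\in[0,1/D]^m$ for $t\le3$.

Let $s(t)$ equal $1$ for $t\le1$, equal $\lambda$ for $t\ge2$, and be affine in between. Partition $[0,1]^m$ into cubes of side $a$, and let $p(u)$ be the lowest corner of the cube containing $u$. Define
$$\Psi(t,u)=\big(t,\ u+(s(t)-1)p(u)+w(t)\big).$$
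For each $t$, this map translates the small cubes and keeps their interiors disjoint. Hence $\Psi$ preserves volume and is injective up to a null set. The translated cubes lie in $w(t)+[0,\lambda]^m$. Put
$$Z=\{(t,x):\ t_*\le t\le t_{\rm end},\ x\in w(t)+[0,\lambda]^m\},\qquad X=\overline{\Psi([0,t_*]\times[0,1]^m)}\ \cup\ Z .$$

### A.2 Geometry

**Volume and Warmness.** The body $X$ is a finite union of parallelepipeds, has diameter $O(n)$, and contains $[0,1]^n$. Its volume is $t_*+200DN=\Theta(nN)$, which is also the warmness of the unit cube. Moreover,
$$\pi(X\setminus Z)\le\frac{t_*}{200DN}\le\frac1{100N}.\tag{A.1}$$

**Convex Hull and Volume Growth.** Consider the convex set
$$Y=\{(t,x):\ 0\le t\le t_{\rm end},\ x\in(t-3)\theta+[0,\lambda+10/D]^m\}.$$
It contains $X$, because $w(t)\in[0,1/D]^m$ and $(3-t)\theta\in[0,9/D]^m$ for $t\le3$. Also,
$$|Y|\le t_{\rm end}\,Ne^{10m/D}\le202DN\le1.01|X| .$$
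This proves item 2. Since $Y$ is convex and contains a ball of radius $1/2$, the set $Y+B(0,\rho)$ lies in a dilate of $Y$ by $1+2\rho$. Hence $|X+B(0,\rho)|\le1.01(1+2\rho)^n|X|$.

**Poincaré Inequality.** We have $|\partial_t\Psi|^2\le n$ on $[1,2]$ and $|\partial_t\Psi|^2\le2$ elsewhere. So $\int_0^{t_{\rm end}}|\partial_t\Psi|^2dt=O(n)$ for every $u$.

Let $f$ be smooth, and let $\bar f$ be its mean on $Z$. For $t\le t_*\le t'$, the Cauchy–Schwarz inequality along a fiber gives
$$(f(\Psi(t,u))-\bar f)^2\le2(f(\Psi(t',u))-\bar f)^2+O(n)\int_0^{t_{\rm end}}|\nabla f(\Psi(\xi,u))|^2d\xi .$$
Average over $t'\in[t_*,t_{\rm end}]$, where $\Psi(t',u)\in Z$. Then integrate over $u$ and over $t\in[0,t_*]$. This yields
$$\int_{X\setminus Z}(f-\bar f)^2\le\int_Z(f-\bar f)^2+O(n^2)\int_X|\nabla f|^2 .$$
The Poincaré constant of a convex body is at most its squared diameter [PW60]. Hence $\int_Z(f-\bar f)^2\le O(n^2)\int_Z|\nabla f|^2$, and $C_{\rm PI}=O(n^2)$.

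### A.3 Query Bound

Draw $U_1,\dots,U_S,\theta$ independently and uniformly. Stop the algorithm after $q=\lfloor N/4\rfloor\le S$ queries, with a fixed output if it has not finished. By Markov's inequality, this changes the output with probability at most $1/10$. Fix the algorithm's internal randomness.

Consider a *simulated run*. Its $i$th query $(t,x)$ is answered truthfully if $t\le t_i$, and is answered "no" otherwise. The part of $X$ with $t\le t_i$ depends only on $U_1,\dots,U_i$. By induction, the $i$th query of the simulated run is a function of $U_1,\dots,U_{i-1}$. Its answer can be wrong in only two cases.

- **Case $t_i<t<t_*$.** Membership requires $x-w(t)\in b\mathbb Z^m+[0,a]^m$. Condition on every variable except $U_i$. Then $w(t)$ is $U_i$ plus a constant, so it is uniform modulo $b\mathbb Z^m$. The probability of membership is at most $(a/b)^m=1/N$.
- **Case $t_*\le t\le t_{\rm end}$.** Membership requires $x\in w(3)+(t-3)\theta+[0,\lambda]^m$. Since $(t-3)\cdot3/D\ge3>\lambda$, at most one $\theta$ satisfies this, given the $U_j$. The probability is at most $2^{-m}\le1/N$.

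So the true and simulated runs differ with probability at most $q/N$. The simulated output does not depend on $\theta$. As in the second case, it lies in $Z$ with probability at most $1/N$. The original algorithm therefore outputs a point of $Z$ with probability at most
$$\frac1{10}+\frac{q+1}{N}\le0.36 .$$

This bound is an average over the family, so it holds for some body. By (A.1), both $\pi$ and every $N$-warm distribution give $Z$ probability at least $0.99$. The theorem follows. ∎

## B Proof of Theorem 5.3

### B.1 Preliminaries

Rescale so that $r=1$. The cone condition puts a unit ball inside $X$. Thus $R\ge1$ and
$$|X+B(0,1)|\le(2R)^n|X|.\tag{B.1}$$
We take $c$ large enough that $H\ge n$, and that each of the finitely many polynomials in $n,k,L,\kappa,H,M,1/\varepsilon,(2R)^n$ arising below is at most $e^{H/12}$.

Let $P$ be the transition operator of Algorithm 1. It is reversible with respect to $\pi$. Because it is lazy, its spectrum lies in $[0,1]$. Define
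$$\mathcal D_\delta(f)=\frac1{|X|}\iint_{X\times X}\varphi_\delta(x-x')\,(f(x)-f(x'))^2\,dx\,dx' .$$
The Dirichlet form of the walk is
$$\mathcal E(f):=\langle f,(I-P)f\rangle_\pi=\frac1{4H}\int_0^H\mathcal D_{e^{-u}}(f)\,du .$$

**Lemma B.1** (Gaussian Comparisons).

1. *If $e^{-H}\le\delta\le e^{-1}$, then $\mathcal D_\delta(f)\le11nH\,\mathcal E(f)$.*
2. *Write $\sigma^+=\sigma\sqrt{1+1/n}$. If $|h|\le\sigma/\sqrt n$, then $\varphi_\sigma(w-h)\le e\,\varphi_{\sigma^+}(w)$ for all $w$.*

*Proof.* For $\delta'\in[\delta,\delta e^{1/n}]$, we have $\varphi_\delta\le(\delta'/\delta)^n\varphi_{\delta'}\le e\varphi_{\delta'}$. These scales correspond to an interval of $u$ of length $1/n$ inside $[0,H]$. Since $4e\le11$, item 1 follows.

For item 2, completing the square shows that the supremum of the ratio of the two densities is
$$(1+1/n)^{n/2}\exp\!\big(n|h|^2/(2\sigma^2)\big)\le e.\qquad∎$$

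### B.2 Paths Along Cones

Set $\Lambda=2\sqrt H$. A standard Gaussian vector $g$ satisfies $\Pr[|g|>\Lambda]\le e^{-H/2}$. Define
$$\sigma_j=e^{-H}\Big(1+\frac1{2L\Lambda\sqrt n}\Big)^j,\qquad a_j=2\Lambda(\sigma_j-\sigma_0).$$
Let $J$ be the largest index with $\sigma_J\le1/(4nL\Lambda)$. Then
$$J\le8L\sqrt n\,H^{3/2},\qquad\sigma_J\ge\frac1{8nL\Lambda},\qquad La_J\le\frac1{2n},\qquad L(a_{j+1}-a_j)=\frac{\sigma_j}{\sqrt n}.\tag{B.2}$$

We construct a random path, which is used only in the analysis. Draw $x\sim\pi$, then $z$ uniformly from $B(x,1)$, then $v$ from $\mu_z$ conditioned on $A(x)$. With independent standard Gaussians $g_0,\dots,g_J$, put
$$c_j=x+a_jv,\qquad w_j=c_j+\sigma_jg_j .$$
Let $V=|B(0,1)|$. The law of $(x,z,v)$ is bounded above by the measure
$$\frac{k}{|X|V}\,\mathbf 1\{x\in X,\ |z-x|\le1,\ v\in A(x)\}\ dx\,\mu_z(dv)\,dz.\tag{B.3}$$
Let $G$ be the event that $w_0,\dots,w_J$ all lie in $X$.

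**Lemma B.2** (Path Bounds). *We have $\Pr[G^c]\le e^{-H/3}$. For every bounded measurable $f$ on $X$,*
$$\mathbb E\big[\mathbf 1_G\,(f(x)-f(w_J))^2\big]\le60\,knH(J+1)^2\,\mathcal E(f).$$

*Proof.* **Staying inside $X$.** Fix $j$ and a value of $g_j$ with $|g_j|\le\Lambda$. If $\sigma_j\ge2\sigma_0$, then $\Lambda\sigma_j\le a_j\le1$. In this case $w_j\in B(x+a_jv,a_j)\subset X$.

Suppose instead that $\sigma_j<2\sigma_0$. Then $\Delta:=a_jv+\sigma_jg_j$ has norm at most $t:=4\Lambda Le^{-H}$. For fixed $z$ and $v$, consider
$$W=\{x\in X\cap B(z,1):\ v\in A(x),\ x+\Delta\notin X\}.$$
If $x\in W$ and $t\le s\le1$, then $x+sv+\Delta\in B(x+sv,s)\subset X$. Hence $x+sv\notin W$.

It follows that the translates $W+itv$, for integers $0\le i\le1/(nLt)$, are pairwise disjoint. There are at least $1/(nLt)$ of them, and all lie in $B(z,1+1/n)$. Thus $|W|\le enLt\,V$.

The set $W$ is empty unless $z\in X+B(0,1)$. By (B.3) and (B.1), the conditional probability that $w_j\notin X$ is at most $eknLt(2R)^n$. A union bound over $j$ gives
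$$\Pr[G^c]\le(J+1)\big(e^{-H/2}+eknLt(2R)^n\big)\le e^{-H/3}.$$

**Bounding the Increments.** In (B.3), fix $(z,v)$ and substitute $c_j=x+a_jv$. The constraint $|z-x|\le1$ implies $|z-c_j|\le1+1/(2n)$. Integrating over $v$ and $z$ shows that the density of $c_j$ is at most
$$k\big(1+1/(2n)\big)^n/|X|\le2k/|X| .$$

By (B.2) and Lemma B.1, the density of $(w_j,w_{j+1})$ at $(w,w')$, given $(x,z,v)$, is at most
$$e\,\varphi_{\sigma_j}(w-c_j)\,\varphi_{\sigma_{j+1}^+}(w'-c_j).$$
Integrating over $c_j$, the unconditional density is at most
$$\frac{2ek}{|X|}\,\varphi_{\delta_j}(w-w'),\qquad\text{where }\delta_j^2=\sigma_j^2+(\sigma_{j+1}^+)^2 .$$
Here $e^{-H}\le\delta_j\le2\sigma_J\le e^{-1}$. Therefore
$$\mathbb E\big[\mathbf 1_G(f(w_j)-f(w_{j+1}))^2\big]\le2ek\,\mathcal D_{\delta_j}(f)\le60\,knH\,\mathcal E(f).$$
Since $c_0=x$, the first increment $f(x)-f(w_0)$ contributes at most $\mathcal D_{\sigma_0}(f)$, which obeys the same bound. Applying Cauchy–Schwarz to the $J+1$ increments completes the proof. ∎

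### B.3 The Loss Due to Low Pass Rates

Set $\sigma=\sigma_J/(\Lambda\sqrt n)$. By (B.2),
$$1/\sigma\le32\,n^{3/2}LH.\tag{B.4}$$
Define the *pass rate* of $y\in\mathbb R^n$ by
$$\ell(y)=\int_X\varphi_\sigma(x'-y)\,dx' .$$
Let $y=x+\sigma g'$, where $g'$ is a standard Gaussian independent of $x$ and the path. The density of $y$ is $\ell(y)/|X|$.

The following lemma is the main step. The coefficient of $\|f\|^2$ does not depend on how concentrated $f$ is.

**Lemma B.3** (Filter Loss). *For every $\tau>0$ and every bounded measurable $f$ on $X$,*
$$\mathbb E\big[\mathbf 1\{\ell(y)<\tau\}f(x)^2\big]\le15k\tau\|f\|^2+120\,knH(J+1)^2\,\mathcal E(f)+2e^{-H/3}\|f\|_\infty^2 .$$

*Proof.* Suppose $|g'|\le\Lambda$. Then $|x-y|\le\sigma_J/\sqrt n\le1/(2n)$. Given $(x,y)$, the density of $w_J$ at $w$ is at most
$$\frac kV\iint\mathbf 1\{|z-x|\le1\}\,\varphi_{\sigma_J}(w-x-a_Jv)\,\mu_z(dv)\,dz .$$
By Lemma B.1, this is at most
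$$K(y,w):=\frac{ek}V\iint\mathbf 1\Big\{|z-y|\le1+\frac1{2n}\Big\}\,\varphi_{\sigma_J^+}(w-y-a_Jv)\,\mu_z(dv)\,dz,$$
which does not depend on $x$.

To integrate $K$ over $y$, fix $(z,v)$ and substitute $y'=y+a_Jv$. The indicator is then at most $\mathbf 1\{|z-y'|\le1+1/n\}$. Integrating over $v$, then $z$, then $y'$, we get
$$\int K(y,w)\,dy\le ek(1+1/n)^n\le e^2k .$$
On $\{\ell<\tau\}$, the density of $y$ is at most $\tau/|X|$. Hence
$$\mathbb E\big[\mathbf 1\{\ell(y)<\tau,\ |g'|\le\Lambda\}\,\mathbf 1_G\,f(w_J)^2\big]\le\frac{\tau}{|X|}\int_Xf(w)^2\int K(y,w)\,dy\,dw\le e^2k\tau\|f\|^2.\tag{B.5}$$

On $G\cap\{|g'|\le\Lambda\}$, use $f(x)^2\le2f(w_J)^2+2(f(x)-f(w_J))^2$. Bound the two terms by (B.5) and Lemma B.2, noting that $2e^2\le15$. The complement of this event has probability at most $2e^{-H/3}$, which gives the last term. ∎

### B.4 Proof of Theorem 5.3

Let $\gamma=\sigma^2/(C_{\rm PI}+\sigma^2)$. By (B.4), $1/\gamma=O(\kappa n^3L^2H^2)$. Let $f$ be bounded with $\mathbb E_\pi f=0$. Lemma 3.1 gives
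$$\gamma\|f\|^2\le\mathbb E\operatorname{Var}(f(x)\mid y).$$
We split the right side at the threshold $\tau=\gamma/(30k)$.

**High Pass Rates.** We have
$$\operatorname{Var}(f(x)\mid y)=\frac1{2\ell(y)^2}\iint_{X\times X}\varphi_\sigma(x'-y)\,\varphi_\sigma(x''-y)\,(f(x')-f(x''))^2\,dx'\,dx'' .$$
Multiply by $\ell(y)/|X|$ and integrate over $\{\ell\ge\tau\}$. The result is at most $\mathcal D_{\sqrt2\sigma}(f)/(2\tau)$. Since $e^{-H}\le\sqrt2\sigma\le e^{-1}$, Lemma B.1 bounds this by $165\,knH\,\mathcal E(f)/\gamma$.

**Low Pass Rates.** Bound the conditional variance by $\mathbb E[f(x)^2\mid y]$ and apply Lemma B.3. By the choice of $\tau$, the first term of that lemma equals $\frac\gamma2\|f\|^2$, so it can be moved to the left side.

**Combining the Bounds.** Using $4/\gamma\le e^{H/12}$, we obtain
$$\|f\|^2\le\Gamma\,\mathcal E(f)+e^{-H/4}\|f\|_\infty^2,\qquad\Gamma:=\frac{2knH}{\gamma}\Big(\frac{165}\gamma+120(J+1)^2\Big).\tag{B.6}$$
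By (B.2) and $n\le H$, we have $\Gamma=O(kL^4\kappa^2n^6H^6)$.

Let $\nu_t$ be the law of the walk after $t$ iterations, and let $f_t=d\nu_t/d\pi-1$. By reversibility, $f_{t+1}=Pf_t$. Hence $\mathbb E_\pi f_t=0$ and $\|f_t\|_\infty\le M$ for every $t$. Since the spectrum of $P$ lies in $[0,1]$, inequality (B.6) gives
$$\|f_{t+1}\|^2\le\langle f_t,Pf_t\rangle_\pi=\|f_t\|^2-\mathcal E(f_t)\le\Big(1-\frac1\Gamma\Big)\|f_t\|^2+\frac{e^{-H/4}M^2}\Gamma .$$
The assumption on $T$ implies $T\ge\Gamma H$. Iterating the last inequality,
$$\chi^2(\nu_T\,\|\,\pi)=\|f_T\|^2\le e^{-H}M^2+e^{-H/4}M^2\le\varepsilon.\qquad∎$$

## C Proof of Lemma 5.2

**Star-Shaped Bodies.** Let the ball be $B(o,\rho)$. If $B(z,\rho/2)$ meets $X$, let $\mu_z$ be the point mass at $v=2(o-z)/\rho$, which has norm at most $5R/\rho$. Otherwise take $v=0$. For $x\in X\cap B(z,\rho/2)$, $s\le\rho/2$ and $|u|\le1$,
$$x+sv+su=\Big(1-\frac{2s}\rho\Big)x+\frac{2s}\rho\Big(o+(x-z)+\frac\rho2u\Big).$$
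This is a convex combination of $x$ and a point of $B(o,\rho)$, so it lies in $X$.

**Neighborhoods.** Let every $\mu_z$ be uniform on the sphere of radius $L=16\sqrt n$, and let $s\le\rho/(128n)$. Write $x=o+p$ with $o\in S$ and $|p|\le\rho$. If $|p|\le\rho/2$, every $v$ is an axis, because $s(L+1)\le\rho/2$.

Otherwise, suppose $\langle v,p/|p|\rangle\le-4$. Since $sL^2\le2\rho$,
$$|p+sv|^2\le\rho^2-4s\rho+s^2L^2\le(\rho-s)^2 .$$
Hence $B(x+sv,s)\subset B(o,\rho)$. A coordinate of a uniform unit vector is at most $-1/(4\sqrt n)$ with probability at least $1/3$, so $\mu_z(A(x))\ge1/3$.

**Unions.** Mix the measures of the pieces with weights $k_i/\sum_jk_j$. An axis for a piece is also an axis for the union.

**Holes.** Every cone with apex in $B(z,r')$ and parameters $L',r'$ lies in $B(z,\rho/4)$. If this ball meets no hole, use the measure $\mu_z$ of $Y$.

Otherwise the ball lies in $Y$ and meets exactly one hole, which is star-shaped about some $B(o,\rho)$. Use the point mass at $v=2(z-o)/\rho$, which has norm at most $5R/\rho$. For $x\in X\cap B(z,r')$, $s\le r'$ and $|u|\le1$,
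$$x+sv+su=x+\frac{2s}\rho(x-q),\qquad q:=o+(x-z)-\frac\rho2u\in B(o,\rho).$$
Thus $x$ lies on the segment from $q$ to $x+sv+su$. If the latter point were in the hole, then $x$ would be in the hole as well, a contradiction. ∎
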